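# Without a Known Quantile Envelope, Malicious Contamination Triples the Bias of Robust Pareto Set Identification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Pareto set identification (PSI) in multi-objective bandits whose rewards are contaminated with probability $\epsilon$. For any $\alpha>0$, the R-PSI algorithm of Korkmaz et al. returns a set with accuracy $2D+\alpha$ and coverage $2D$. The bias $D$ is computed from a user-supplied envelope on the reward quantiles. We determine how much of this guarantee survives when no envelope is supplied and $D$ is the bias of the actual rewards.

Against oblivious and prescient adversaries, all of it survives for rewards whose cdfs are not flat near the median, even if $\epsilon$ is unknown. Against a malicious adversary it does not. For every reward law with a positive continuous density, and every factor $\lambda\ge2$ in place of $2$, we find the exact critical tolerance $\alpha^*$. Below it, the adversary can keep every algorithm with error probability $\delta$ running forever with probability at least $1-2\delta$. Above it, a simple algorithm succeeds. When $\epsilon$ is known, $\alpha^*=0$ always requires $\lambda\ge6$, and $\lambda=6$ suffices for Gaussian rewards with $\epsilon\le0.38$. For these rewards we also determine the sample complexity near the threshold, up to a logarithmic factor.

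## 1 Introduction

In a multi-objective multi-armed bandit, each pull produces a vector of rewards, and PSI asks for the arms that no other arm dominates. Auer et al. (2016) and Kone et al. (2023) study this task with clean observations. Altschuler et al. (2019) consider one objective under contamination. They rank arms by their medians and introduce three adversaries: oblivious, prescient and malicious. Only the last can use the value of a reward to decide whether to replace it.

Korkmaz et al. (2022) combine the two settings. Their algorithm receives $\epsilon$ and a function $R$ that bounds the distance from the median to the $(1/2\pm t)$-quantiles for $t\le\bar t$. We call $R$ an *envelope*. Given an envelope, the three adversaries lead to bounds of the same form.

The quality of the answer is set by the envelope. Since reward distributions are rarely available, the experiments of Korkmaz et al. use an envelope valid for all $\sigma$-subgaussian laws. For Gaussian rewards and a prescient adversary with $\epsilon=0.1$, this certifies a tolerance of $4.90\sigma$. The exact envelope would certify $0.28\sigma$. We ask whether an algorithm can obtain the second guarantee without being given the envelope.

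### 1.1 Contribution and Comparison with Related Works

Let $D$ be the bias under the exact envelope, and ask for accuracy $\lambda D+\alpha$ and coverage $\lambda D$. Our contributions are as follows.

- We give an algorithm that needs no information about the model. Against oblivious and prescient adversaries it attains $\lambda=2$ with a gap-dependent sample complexity.
- For the malicious adversary, we give the exact boundary between solvable and unsolvable pairs $(\lambda,\alpha)$, for every regular reward law. This is the main result.
- We quantify the value of partial information. For Gaussian rewards, knowing the number $D$ brings the best factor down to $3$. A loose bound $\bar L$ on the slope of the quantile function restores the factor $2$, but costs order $\bar L^2/\alpha^2$ samples even on standard Gaussian arms.

**Table 1.** Gaussian rewards with $\epsilon\le0.38$. The task is solvable above the critical value and unsolvable below it.

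| Result | Given to the learner | Adversary | Critical $\alpha$ | Least $\lambda\ge 2$ allowing all $\alpha>0$ |
|---|---|---|---|---|
| Korkmaz et al. | $\epsilon$, exact envelope | All three | $0$ | $2$ |
| Theorem 1 | Nothing | Oblivious, prescient | $0$ | $2$ |
| Theorem 5 | $\epsilon$ and $D$ | Malicious | $2(3-\lambda)_+D$ | $3$ |
| Theorems 1, 2 | $\epsilon$ | Malicious | $(6-\lambda)_+D/2$ | $6$ |
| Theorems 1, 2 | Nothing | Malicious | $2D$ | None |

The factor $6$ has a short explanation. Take a centered Gaussian and move the mass of $(0,D)$, which is $\epsilon$, to the point $D$. Up to an arbitrarily small perturbation, the result is also a contaminated version of two other laws. The first has its central mass $2\epsilon$ at $D$, so it has median $D$ and bias $0$. The second has that mass in $[-D,0]$, with median $-D/2$ and bias $D/2$. These medians differ by three times the sum of the biases. A prescient adversary cannot do this, because it cannot empty an interval.

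The closest earlier results concern an unknown contamination rate. Luo and Gao (2024) find the cost of adapting confidence intervals to $\epsilon$ in a known location family, and note that the contamination model matters for this cost. Diakonikolas et al. (2026) treat high dimensions. Jain et al. (2022) adapt point estimators to $\epsilon$ by intersecting confidence sets, in the manner of Lepski (1991). They also show that mean estimation cannot adapt to both the rate and the variance, which parallels the last row of Table 1. Yohai and Zamar (2004) give distribution-free intervals for the median under additive contamination. Our main lower bound holds with $\epsilon$ known. It concerns the unknown reward law, and its constant is sharp.

Several of our tools are borrowed. Confidence bounds from order statistics are standard in quantile bandits (Szörényi et al., 2015; Nikolakakis et al., 2021). The latter paper proves an impossibility result for clean arms whose quantile order can be reversed by an arbitrarily small perturbation, a type of argument that goes back to Bahadur and Savage (1956). Our sampling rule follows the pattern of Kone et al. (2023), and our finite lower bounds use the change of measure of Kaufmann et al. (2016). The prescient result follows quickly from these tools. The new ingredients are the optimal malicious attack and the confidence boxes that match it.

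### 1.2 Organization

Sections 2 and 3 give the notation, the model and the critical tolerance. Section 4 presents the algorithm. Section 5 states the upper and lower bounds, and Section 6 discusses their scope. Proofs are in the appendix.

## 2 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The length of an interval $J$ is $|J|$. The relation $\preceq$ is coordinatewise, and scalars are identified with constant vectors.

A law on $\mathbb R$ and its cdf share one symbol. The restriction of $F$ to a set $A$ is $F|_A$, and $\mathbf 1_x$ is the unit mass at $x$. The quantiles are
$$Q_L(p)=\inf\{x:F(x)\ge p\},\qquad Q_R(p)=\inf\{x:F(x)>p\}.$$
The medians of $F$ form the interval $[Q_L(1/2),Q_R(1/2)]$. We use $\mathrm{TV}$, $\mathrm{KL}$ and $\mathrm{kl}$ for total variation distance, relative entropy and binary relative entropy.

## 3 Problem Formulation

There are $K\ge2$ arms and $M\ge1$ objectives. A pair $(i,d)\in[K]\times[M]$ is a *cell*. The $n$th pull of arm $i$ reveals
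$$\tilde Y^d_{i,n}=(1-B^d_{i,n})Y^d_{i,n}+B^d_{i,n}Z^d_{i,n},\qquad d\in[M],$$
where $Y^d_{i,n}\sim F_i^d$, $B^d_{i,n}\sim\mathrm{Ber}(\epsilon)$ and $0<\epsilon<1/2$.

Let $m_i^d$ be the midpoint of the medians of $F_i^d$. Let $P^*$ be the set of arms whose vectors $m_i$ are undominated. The gap of arm $i$ is
$$\Delta_i=\max_{j\in P^*}\Big(\min_d\,(m_j^d-m_i^d)\Big)_+ .$$
An algorithm may be randomized. It stops after $N\le\infty$ pulls and returns $P\subseteq[K]$.

### 3.1 Adversarial Contamination Models

Within each cell, the pairs $(Y^d_{i,n},B^d_{i,n})$ are independent over $n$. The replacements $Z^d_{i,n}$ are arbitrary. With no further restriction, the adversary is *malicious*. It is *prescient* if $B^d_{i,n}$ is independent of $Y^d_{i,n}$. The *oblivious* adversary is a special case of the prescient one.

An *environment* consists of the reward laws, the rate and the adversary. We set $h=\epsilon/(2(1-\epsilon))$ in the prescient case and $h=\epsilon$ in the malicious case.

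### 3.2 Unavoidable Bias

**Definition 1.** The bias of a law $F$ is
$$D_h(F)=\max_{m\text{ a median of }F}\ \max\{Q_R(1/2+h)-m,\ m-Q_L(1/2-h)\}.$$
The bias of an environment is $D=\max_{i,d}D_h(F_i^d)$.

An envelope must satisfy $R(t)\ge D_t(F_i^d)$ in all cells, and Korkmaz et al. state their guarantee with $R(h)$. Hence $D$ is the best value that an envelope can provide.

**Definition 2.** For $\bar t<1/2$, the class $\mathcal L(L,\bar t)$ contains the laws satisfying
$$F(x_2)-F(x_1)\ge(x_2-x_1)/L\quad\text{for }\ Q_L(1/2-\bar t)\le x_1<x_2\le Q_R(1/2+\bar t).$$
A law is *regular* if it has a density that is positive and continuous on an open interval, possibly unbounded, and zero elsewhere. For a regular law we put $q(t)=F^{-1}(1/2+t)$.

The first condition is the one used in Corollary 2 of Korkmaz et al., with $L=Bm_2(F)$ in their notation. For each $\bar t$, a regular law lies in some $\mathcal L(L,\bar t)$, and then $q$ is $L$-Lipschitz on $[-\bar t,\bar t]$.

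An environment is *built from $F$* if every reward law is a translate of $F$ or of its reflection.

### 3.3 Pareto Accuracy Without an Envelope

**Definition 3.** Let $\lambda\ge2$ and $\alpha\ge0$. A set $P$ is $(\lambda,\alpha)$-accurate if it has both of the following properties.

1. *Accuracy:* $\Delta_i\le\lambda D+\alpha$ for all $i\in P$.
2. *Coverage:* each $j\in P^*$ has some $i\in P$ with $m_j-m_i\preceq\lambda D$.

An algorithm is *sound* for a class of environments if, in each of them, it stops with an inaccurate set with probability at most $\delta$. Its sample complexity in an environment is
$$N_\delta=\inf\{n:\mathbb P(N\le n)\ge1-\delta\}.$$

The case $\lambda=2$ is the criterion of Korkmaz et al., required for all valid envelopes at once.

We describe knowledge of the rate by a number $\epsilon_0\in[0,\epsilon]$ that the learner knows to be a lower bound on $\epsilon$. Thus $\epsilon_0=\epsilon$ corresponds to a known rate and $\epsilon_0=0$ to an unknown one. Our lower bounds require soundness only for $\mathcal M[\epsilon_0,\epsilon]$, the class of malicious environments with rate in $[\epsilon_0,\epsilon]$.

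### 3.4 The Critical Tolerance

**Definition 4.** Let $F$ be regular. On the set
$$T=\{(a,b,s,t):\ a,b\ge0,\ a+b\le\epsilon,\ -a\le s\le t\le b\},$$
define
$$g=q(t)-q(s),\qquad w_-=q(s)-q\big(s-(\epsilon_0-a)_+\big),\qquad w_+=q\big(t+(\epsilon_0-b)_+\big)-q(t).$$
The critical tolerance is
$$\alpha^*(F)=\Big(\max_T\Big[2g-\frac{\lambda-2}{2}(w_-+w_+)\Big]\Big)_+ . \tag{1}$$

All arguments of $q$ here lie in $[-\epsilon,\epsilon]$. A point of $T$ describes an attack that empties $(q(s),q(t))$ and places masses $a$ and $b$ at its ends. The numbers $w_\pm$ are the distances one must then travel outwards to collect mass $\epsilon_0$.

Call a regular law *bell-shaped* if its density $f$ is symmetric about the median $m$, is nonincreasing away from $m$, and satisfies $f(m+D_\epsilon(F))\ge f(m)/2$. Uniform laws are bell-shaped for every $\epsilon$. Gaussian laws are bell-shaped for $\epsilon\le0.38$, since the standard normal cdf satisfies $\Phi(\sqrt{2\log2})>0.88$.

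**Lemma 1.** *Let $F$ be regular and $D=D_\epsilon(F)$.*

1. *Always, $\alpha^*(F)\ge(6-\lambda)_+D/2$.*
2. *If $F$ is bell-shaped, equality holds for $\epsilon_0=\epsilon$, and $\alpha^*(F)=2D$ for $\epsilon_0=0$.*
3. *Some finite $\lambda$ gives $\alpha^*(F)=0$ if and only if $\epsilon_0>\epsilon/2$.*

## 4 An Envelope-Free Learning Algorithm

The algorithm does not estimate $D$. For each cell it finds a short interval that contains some point within $\lambda D/2$ of the median.

For levels $k\ge2$, set
$$\eta_k=2^{-k},\qquad n_k=\Big\lceil \tfrac12\,4^k\log\frac{6MKk^2}{\delta}\Big\rceil,\qquad \kappa=\frac{\lambda-2}{4}.$$
Let $\hat F$ be the empirical law of the first $n_k$ observations of a cell. An interval $J=[x,y]$, possibly a single point, is *plausible* if
$$\hat F((-\infty,y])\ge\tfrac12-\eta_k,\qquad \hat F([x,\infty))\ge\tfrac12-\eta_k,\qquad \hat F(J)\ge\epsilon_0-\eta_k. \tag{2}$$
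With $J$ ranging over the plausible intervals, define
$$\ell=\inf_J\,(y+\kappa|J|),\qquad u=\max\Big\{\ell,\ \sup_J\,(x-\kappa|J|)\Big\}. \tag{3}$$
Both numbers are finite, and it suffices to consider intervals whose endpoints are observations. By construction, $[\ell,u]$ meets $[x-\kappa|J|,\,y+\kappa|J|]$ for every plausible $J$.

Arm $i$ thus has a box $\prod_d[\ell_i^d,u_i^d]$, of width $W_i=\max_d(u_i^d-\ell_i^d)$. We say that $j$ *beats* $i$ if $\ell_j^d>u_i^d$ for every $d$. This relation is a strict partial order.

**Algorithm 1: Envelope-Free PSI (EF-PSI).** The inputs are $\alpha,\delta,\lambda,\epsilon_0$, with defaults $\lambda=2$ and $\epsilon_0=0$.

1. Put every arm at level $2$, pull it $n_2$ times, and compute its box.
2. Let $P$ be the set of unbeaten arms.
3. Call an ordered pair $(i,j)$ of distinct arms in $P$ a *conflict* if $u_j^d-\ell_i^d>\alpha$ for every $d$. If there is no conflict, return $P$.
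4. Among the arms that occur in a conflict, choose one of largest width. Raise its level from $k$ to $k+1$, pull it until it has $n_{k+1}$ observations, and recompute its box. Go to step 2.

## 5 Accuracy and Sample Complexity Analysis

### 5.1 Good Event

Set $\omega=0$ in a prescient environment. In a malicious environment with regular rewards, set $\omega=\max_{i,d}\alpha^*(F_i^d)$. Statements involving $\omega$ refer to these two cases.

**Lemma 2.** *In any environment with $\epsilon\ge\epsilon_0$, the following hold for all cells and levels simultaneously, with probability at least $1-\delta$.*

1. *The interval $[\ell_i^d,u_i^d]$ contains a point within $\lambda D/2$ of $m_i^d$.*
2. *If $F_i^d\in\mathcal L(L,\bar t)$ and $h+6\eta_k\le\bar t$, then $u_i^d-\ell_i^d\le\omega/2+5\lambda L\eta_k$.*

### 5.2 Main Results

**Theorem 1 (Upper bound).** *EF-PSI is sound for all environments with $\epsilon\ge\epsilon_0$, whatever their reward laws. If all reward laws lie in $\mathcal L(L,\bar t)$ with $\bar t>h$, and $\alpha>\omega$, then*
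$$N_\delta\le\sum_{i=1}^K\Big(1+2C_i\log\frac{6MK\log^2C_i}{\delta}\Big),\qquad C_i=\frac{36}{(\bar t-h)^2}+\frac{100\lambda^2L^2}{\big(\max\{\alpha,\Delta_i-\lambda D\}-\omega\big)^2}.$$

For a prescient adversary and the default inputs, this bound has the form of Corollary 2 of Korkmaz et al. It needs no knowledge of $\epsilon$, $\bar t$ or $L$. It also uses the true bias, and has $\Delta_i-2D$ where that corollary has $\Delta_i-4R(h)$.

The next theorem shows that no algorithm can lower the threshold $\omega$.

**Theorem 2 (Lower bound).** *Let $F$ be regular and $0\le\alpha<\alpha^*(F)$. For every $K\ge2$ and $M\ge1$, there is a malicious environment of rate $\epsilon$, built from $F$, in which every algorithm that is sound for $\mathcal M[\epsilon_0,\epsilon]$ satisfies*
$$\mathbb P(N<\infty)\le2\delta.$$

In this and all later lower bounds, the adversary is stationary and acts independently across cells and pulls. Theorems 1 and 2 and Lemma 1 give the following.

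**Corollary 1.** *Let $\delta<1/3$ and let $F$ be regular. Suppose that for each $\alpha>0$ we require an algorithm that is sound for $\mathcal M[\epsilon_0,\epsilon]$ and has $N_\delta<\infty$ in all malicious environments of rate $\epsilon$ built from $F$.*

1. *It is necessary that $\lambda\ge6$, even when the rate is known.*
2. *For a known rate and bell-shaped $F$, the value $\lambda=6$ suffices.*
3. *Some finite $\lambda$ suffices if and only if $\epsilon<2\epsilon_0$.*

For Gaussian rewards at $\epsilon=0.1$, the optimal envelope-free tolerance is $6D\approx1.52\sigma$. The exact envelope gives $0.51\sigma$, and the subgaussian envelope gives $5.06\sigma$.

We next consider the cost of approaching the threshold. Put $K'=\lfloor K/2\rfloor$ if $M\ge2$, and $K'=1$ if $M=1$.

**Theorem 3 (Rate near the threshold).** *Let $F$ be standard Gaussian, $\epsilon_0=\epsilon\le0.38$, $2\le\lambda\le6$ and $\delta\le0.1$. For every $\alpha>\alpha^*=(6-\lambda)D_\epsilon(F)/2$, there is a malicious environment of rate $\epsilon$, built from $F$, in which every algorithm sound for $\mathcal M[\epsilon,\epsilon]$ has*
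$$N_\delta\ge\frac{K'\log(1/\delta)}{2(\alpha-\alpha^*)^2}.$$

Apply Theorem 1 with $\bar t=0.45$. For $M\ge2$ and $0<\alpha-\alpha^*\le1$, the optimal worst-case sample complexity on these Gaussian environments is then $K/(\alpha-\alpha^*)^2$, up to a logarithmic factor.

The obstruction persists when all reward laws are promised to satisfy a density lower bound. It then becomes a charge for the slack in that promise.

**Theorem 4 (A loose slope bound).** *Let $F$ be regular, $0<\alpha<\alpha^*(F)$, $\epsilon<\bar t<1/2$ and $\delta\le0.1$. There is $g\in(0,2D_\epsilon(F)]$, with $g\le\alpha$ when $\lambda=2$, such that the following holds for all sufficiently large $\bar L$. Some malicious environment of rate $\epsilon$, built from $F$, forces*
$$N_\delta\ge\frac{K'\bar L^2\log(1/\delta)}{18g^2}$$
*for every algorithm that is sound for the members of $\mathcal M[\epsilon_0,\epsilon]$ whose reward laws lie in $\mathcal L(\bar L,\bar t)$.*

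*Conversely, on that class, $O\big(K((\bar t-\epsilon)^{-2}+\bar L^2/\alpha^2)\log(MK/\delta)\big)$ pulls suffice for $\lambda=2$.*

Thus a learner facing a prescient adversary pays for the actual slope $L$, while one facing a malicious adversary pays for its prior bound $\bar L$.

Finally, a loss remains even if the tolerance is a number fixed in advance.

**Theorem 5 (Known bias).** *Let $F$ be bell-shaped. Give the learner $\epsilon$ and $D_0=D_\epsilon(F)$. Require soundness, with $D_0$ replacing $D$ in Definition 3, for all malicious environments of rate $\epsilon$ and bias at most $D_0$.*

1. *If $\alpha<2(3-\lambda)_+D_0$, some such environment built from $F$ forces $\mathbb P(N<\infty)\le2\delta$.*
2. *If $\alpha>2(3-\lambda)_+D_0$, there is a sound algorithm that satisfies the bound of Theorem 1, with $\omega=2(3-\lambda)_+D_0$, in all such environments built from $F$.*

## 6 Conclusion

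For rewards whose cdfs are not flat near the median, every model input of R-PSI can be removed against oblivious and prescient adversaries. Against a malicious adversary, formula (1) gives the exact price of removing the envelope. For vanishing $\alpha$, that price is at least a tripling of the bias, and it is exactly a tripling for bell-shaped rewards with a known rate.

The lower bounds use alternative reward laws with a region of low density next to their central quantiles. They do not apply to a learner that can exclude such laws, for example one that knows the rewards are Gaussian. They also rely on $\alpha$ being measured in reward units, as it is in Korkmaz et al. We have not settled termination at $\alpha=\alpha^*$, or the optimal rate near the threshold for non-Gaussian laws.

## References

- J. Altschuler, V.-E. Brunel and A. Malek. Best arm identification for contaminated bandits. *JMLR*, 2019.
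- P. Auer, C.-K. Chiang, R. Ortner and M. Drugan. Pareto front identification from stochastic bandit feedback. *AISTATS*, 2016.
- R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*, 1956.
- I. Diakonikolas, C. Gao, D. M. Kane and Y. Luo. Adaptive robust confidence sets in high dimensions. arXiv:2610.15723, 2026.
- A. Jain, A. Orlitsky and V. Ravindrakumar. Robust estimation algorithms don't need to know the corruption level. arXiv:2202.05453, 2022.
- E. Kaufmann, O. Cappé and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- C. Kone, E. Kaufmann and L. Richert. Adaptive algorithms for relaxed Pareto set identification. *NeurIPS*, 2023.
- İ. O. Korkmaz, E. E. Ceyani, K. Bozgan and C. Tekin. Robust Pareto set identification with contaminated bandit feedback. arXiv:2206.02666, 2022.
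- O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, 1991.
- Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647, 2024.
- P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 1990.
- K. E. Nikolakakis, D. S. Kalogerias, O. Sheffet and A. D. Sarwate. Quantile multi-armed bandits: optimal best-arm identification and a differentially private scheme. *IEEE J. Sel. Areas Inf. Theory*, 2021.
- B. Szörényi, R. Busa-Fekete, P. Weng and E. Hüllermeier. Qualitative multi-armed bandits: a quantile-based approach. *ICML*, 2015.
- V. J. Yohai and R. H. Zamar. Robust nonparametric inference for the median. *Ann. Statist.*, 2004.

## A Appendix

### A.1 Proof of Lemma 1

Translate $F$ so that $q(0)=0$.

*Part 1.* Formula (1) is invariant under reflection, so assume $q(\epsilon)=D$. The point $(0,\epsilon,0,\epsilon)\in T$ has $g=D$, $w_-\le D$ and $w_+=0$. Its value in (1) is at least $(6-\lambda)D/2$.

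*Part 2.* The function $q$ is odd. It is convex, and hence superadditive, on $[0,1/2)$. With $c=q'(0)$, we have $c\le q'\le2c$ on $[0,\epsilon]$.

We first show that $g\le D$ on $T$. This is immediate if $s$ and $t$ have the same sign. Otherwise
$$g=q(t)+q(-s)\le q(t-s)\le q(\epsilon).$$
For $\epsilon_0=0$ we have $w_\pm=0$, so $\alpha^*=2D$.

Now let $\epsilon_0=\epsilon$. We show that $g\le w_-+w_+$, using $\epsilon-a\ge t$ and $\epsilon-b\ge-s$.

- If $s\le0\le t$, then $w_-\ge q(t-s)-q(-s)\ge q(t)$ and $w_+\ge q(t-s)-q(t)\ge q(-s)$.
- If $0<s\le t$, then $w_-\ge q(s)+q(t-s)$. Also $q(t)\le q(t-s)+2cs\le q(t-s)+2q(s)$. Hence $g\le w_-$.
- The case $s\le t<0$ is symmetric.

The expression maximized in (1) is therefore at most $(6-\lambda)g/2\le(6-\lambda)_+D/2$.

*Part 3.* If $\epsilon_0\le\epsilon/2$, the point $(\epsilon/2,\epsilon/2,-\epsilon/2,\epsilon/2)$ has $g>0$ and $w_\pm=0$. If $\epsilon_0>\epsilon/2$, then $(\epsilon_0-a)_++(\epsilon_0-b)_+\ge2\epsilon_0-\epsilon>0$. So $w_-+w_+$ has a positive minimum on the compact set $T$, and (1) vanishes for large $\lambda$. ∎

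### A.2 Proof of Lemma 2

Fix a cell and a level. Write $F,m,n,\eta$ for the corresponding quantities, so that $e^{-2n\eta^2}\le\delta/(6MKk^2)$.

We use Hoeffding's inequality and the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality. The latter states that the empirical cdf of $n$ i.i.d. variables is uniformly within $\eta$ of their cdf, except with probability at most $2e^{-2n\eta^2}$ (Massart, 1990).

**Part 1.** Let $J^*=[x^*,y^*]=[m-D_h(F),\,m+D_h(F)]$. By Definition 1,
$$F((-\infty,y^*])\ge\tfrac12+h,\qquad F([x^*,\infty))\ge\tfrac12+h,\qquad F(J^*)\ge2h.$$
For any Borel set $A$, the probability $\mathbb P(B=0,Y\in A)$ equals $(1-\epsilon)F(A)$ in the prescient case. It is at least $F(A)-\epsilon$ in the malicious case. In both cases, for the three sets above, it is at least $1/2$, $1/2$ and $\epsilon$ respectively.

By Hoeffding's inequality, the uncontaminated observations alone make $J^*$ plausible, except with probability $3e^{-2n\eta^2}$. Extending $J^*$ by $\kappa|J^*|$ on each side gives $[m-\lambda D_h(F)/2,\ m+\lambda D_h(F)/2]$. By (3), this interval meets $[\ell,u]$.

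**Part 2.** By (3), it suffices to show that
$$x'-y-\kappa(|J|+|J'|)\le\omega/2+5\lambda L\eta \tag{4}$$
for all plausible $J=[x,y]$ and $J'=[x',y']$ with $y<x'$.

*Prescient case.* Let $\hat\nu(A)$ be the fraction of the $n$ observations that are uncontaminated and lie in $A$. Apply DKW to the variable that equals $Y$ when $B=0$ and $+\infty$ otherwise. Except with probability $2e^{-2n\eta^2}$,
$$\sup_z|\hat\nu((-\infty,z])-(1-\epsilon)F(z)|\le\eta.$$
By (2), $\hat\nu((y,x'))\le2\eta$, and both $\hat\nu((-\infty,x'))$ and $\hat\nu((y,\infty))$ are at most $1/2+\eta$. Since $1-\epsilon>1/2$ and $1/(2(1-\epsilon))=1/2+h$, it follows that
$$F((y,x'))\le8\eta,\qquad \max\{F((-\infty,x')),\,F((y,\infty))\}\le\tfrac12+h+6\eta\le\tfrac12+\bar t.$$
The second bound places $y$ and $x'$ in the range of Definition 2. The first then gives $x'-y\le8L\eta$, which implies (4).

*Malicious case.* Except with probability $3e^{-2n\eta^2}$, the empirical cdf of the true rewards is within $\eta$ of $F$, and at most a fraction $\epsilon+\eta$ of the observations are contaminated.

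Let $a_0$ be the fraction of observations that are contaminated and at most $y$. Let $b_0$ be the fraction that are contaminated and at least $x'$. Set $a=(a_0-\eta)_+$ and $b=(b_0-\eta)_+$, so that $a+b\le\epsilon$. Put $s_0=F(y)-1/2$ and $t_0=F(x')-1/2$. Then (2) gives
$$-a-3\eta\le s_0\le t_0\le b+3\eta,\qquad F(J)\ge(\epsilon_0-a-4\eta)_+,\qquad F(J')\ge(\epsilon_0-b-4\eta)_+.$$

Let $s$ and $t$ be the projections of $s_0$ and $t_0$ onto $[-a,b]$. Then $(a,b,s,t)\in T$, and each projection moves its argument by at most $3\eta$. Every argument of $q$ below lies in $[-\epsilon-3\eta,\epsilon+3\eta]$, where $q$ is $L$-Lipschitz. Hence
$$x'-y=q(t_0)-q(s_0)\le g+6L\eta,$$
$$|J|\ge q(s_0)-q\big(s_0-(\epsilon_0-a-4\eta)_+\big)\ge w_--10L\eta.$$
Likewise $|J'|\ge w_+-10L\eta$. The left side of (4) is therefore at most
$$g-\kappa(w_-+w_+)+(6+20\kappa)L\eta\le\alpha^*(F)/2+5\lambda L\eta.$$

The total failure probability is at most $MK\sum_{k\ge2}6\cdot\delta/(6MKk^2)<\delta$. ∎

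### A.3 Proof of Theorem 1

Work on the event of Lemma 2. At any iteration, choose a point $v_i$ in the box of each arm with $\|v_i-m_i\|_\infty\le\lambda D/2$. Beating is a strict partial order, so each arm $j$ is either in $P$ or beaten by an arm of $P$. Thus there is $\pi(j)\in P$ with $v_j\preceq v_{\pi(j)}$.

*Coverage.* The last inequality gives $m_j-m_{\pi(j)}\preceq\lambda D$.

*Accuracy.* Suppose the algorithm stops, and take $i\in P$ and any arm $j$. If $\pi(j)=i$, then $v_j\preceq v_i$. Otherwise $(i,\pi(j))$ is not a conflict, so some $d$ has
$$v_j^d\le u^d_{\pi(j)}\le\ell_i^d+\alpha\le v_i^d+\alpha.$$
In both cases $\min_d(m_j^d-m_i^d)\le\lambda D+\alpha$. This proves soundness.

*Sample complexity.* If $i,j\in P$, then $j$ does not beat $i$. So some $d$ satisfies
$$u_j^d-\ell_i^d\le W_i+W_j. \tag{5}$$
Let $i$ be the arm chosen in step 4. Applying (5) to a conflict that contains it gives $2W_i>\alpha$.

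Suppose also that $\Delta_i-\lambda D>\alpha$. Let $j^*$ attain $\Delta_i$, and put $j=\pi(j^*)$. Every coordinate of $v_j-v_i$ is at least $\Delta_i-\lambda D$. Hence $(i,j)$ is a conflict, and $W_j\le W_i$. Now (5) gives $2W_i\ge\Delta_i-\lambda D$.

In all cases, $2W_i\ge\max\{\alpha,\Delta_i-\lambda D\}$. By Lemma 2, arm $i$ can therefore leave level $k$ only if
$$6\eta_k>\bar t-h\qquad\text{or}\qquad10\lambda L\eta_k\ge\max\{\alpha,\Delta_i-\lambda D\}-\omega.$$
Either inequality implies $4^k\le C_i$. So the algorithm stops. Since $C_i>144$, the final level $k_i$ of arm $i$ satisfies $4^{k_i}\le4C_i$ and $k_i\le\log C_i$. Summing $n_{k_i}$ over the arms gives the bound. ∎

### A.4 Two Lemmas for the Lower Bounds

If $\mathrm{TV}(H,G)\le\rho$, a malicious adversary of rate $\rho$ can make rewards with law $H$ appear i.i.d. with law $G$. Indeed, take a measure $\mu$ of mass $1-\rho$ lying below both $H$ and $G$. With probability $1-\rho$, set $B=0$ and draw $Y\sim\mu/(1-\rho)$. Otherwise set $B=1$ and draw $Y\sim(H-\mu)/\rho$ and $Z\sim(G-\mu)/\rho$.

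The first lemma turns two conflicting explanations of the data into a hard bandit problem.

**Lemma 3.** *Let $0\le r_1\le r_2$ and*
$$2|m_1-m_2|>\lambda(r_1+r_2)+\alpha. \tag{6}$$
*There are maps $\varphi_i^d(x)=c_i^d\pm x$, depending only on these numbers and on $K,M$, with the following property.*

*Let $\mathbb P_G$ denote independent observations distributed in each cell as $\varphi_i^d(X)$, with $X\sim G$. For $\iota=1,2$, let $H_\iota$ have unique median $m_\iota$, with $D_\rho(H_\iota)\le r_\iota$ and $\mathrm{TV}(H_\iota,G_\iota)\le\rho$. Consider an algorithm that is sound for the malicious environments of rate $\rho$ whose reward laws are translates of $H_1$, $H_2$ or their reflections.*

1. *For every $G$ and $n$, we have $\mathbb P_G(N\le n)\le2\delta+2nM\max_\iota\mathrm{TV}(G,G_\iota)$.*
2. *If $\delta\le0.1$ and $\mathbb P_{G_1}(N\le n)\ge1-\delta$, then $n\,\mathrm{KL}(G_1\|G_2)\ge\frac{K'}2\log(1/\delta)$.*

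*Proof.* After a reflection we may assume $m_1>m_2$. By (6), there is $\theta$ with
$$2m_1-\theta>\lambda r_1,\qquad \theta-2m_2>\lambda r_2+\alpha.$$
Take $A>\lambda r_2+\alpha$. For $j\in[K']$, use the following maps.

| Arm | Objective $1$ | Objectives $d\ge2$ |
|---|---|---|
| $2j-1$ | $jA+x$ | $-2jA+x$ |
| $2j$ | $jA+\theta-x$ | $-2jA+A+x$ |
| Any remaining arm | $x$ | $x$ |

In environment $0$, every cell has reward law $H_1$ and observed law $G_1$, transformed by its map. Its bias is at most $r_1$, and its observations have law $\mathbb P_0=\mathbb P_{G_1}$.

Arm $2j-1$ exceeds each other arm by more than $\lambda r_1$ in some objective. This is objective 1 for its partner, for earlier pairs and for remaining arms. It is objective 2 for later pairs. So arm $2j-1$ is Pareto optimal and no other arm covers it. Every accurate set must contain it.

Environment $j\ge1$ differs only in objective 1 of arms $2j-1$ and $2j$, where $(H_2,G_2)$ replaces $(H_1,G_1)$. Its bias is at most $r_2$, and
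$$\Delta_{2j-1}\ge\min\{\theta-2m_2,A\}>\lambda r_2+\alpha.$$
No accurate set contains arm $2j-1$. Soundness therefore gives
$$\mathbb P_0(N\le n,\ 2j-1\notin P)\le\delta,\qquad \mathbb P_j(N\le n,\ 2j-1\in P)\le\delta. \tag{7}$$

For part 1, take $j=1$ and couple the first $n$ pulls cell by cell. Replacing either measure in (7) by $\mathbb P_G$ changes the probability by at most $nM\max_\iota\mathrm{TV}(G,G_\iota)$. Add the two inequalities.

For part 2, the event $\{N\le n,\ 2j-1\in P\}$ has probability at least $1-2\delta$ under $\mathbb P_0$ and at most $\delta$ under $\mathbb P_j$. Let $T_j$ count the pulls of pair $j$ among the first $\min\{N,n\}$ pulls. The chain rule and data processing give
$$\mathbb E_0[T_j]\,\mathrm{KL}(G_1\|G_2)\ge\mathrm{kl}(1-2\delta,\delta)\ge0.8\log(1/\delta)-0.51\ge\tfrac12\log(1/\delta).$$
Here $0.51$ bounds the binary entropy of $2\delta\le0.2$. Sum over $j$, using $\sum_jT_j\le n$. ∎

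The second lemma constructs the explanations. Fix $\rho\in(0,1/2)$, and suppose that $G((-\infty,y])=1/2$. Call $(m,r)$ a *left decoy for $G$ at $y$* if
$$m\le y\le m+r,\qquad G([m,y])>0,\qquad G((m,y])<\rho<G([m-r,y]). \tag{8}$$
Right decoys are defined by reflection, and the reflected form of the lemma applies to them.

**Lemma 4.** *Let $(m,r)$ be a left decoy for $G$ at $y$, and let $g>0$. Put*
$$G^\eta=(1+2\eta)G|_{(-\infty,y]}+(1-2\eta)G|_{(y,\infty)},$$
$$H^\eta=(1+2\eta)G|_{(-\infty,y]}+(\rho-\eta)\mathbf 1_m+\eta\,\mathrm{Unif}(y,y+g)+(1-2\eta-2\rho)G|_{(y,\infty)}.$$
*For all small $\eta>0$, we have $\mathrm{TV}(G,G^\eta)=\eta$ and $\mathrm{TV}(G^\eta,H^\eta)\le\rho$. Moreover, $H^\eta$ has unique median $m$, and $D_\rho(H^\eta)\le r$.*

*Proof.* Both measures have mass one, and $G^\eta$ arises from $G$ by moving mass $\eta$ across $y$. The first and last terms of $H^\eta$ form a measure of mass $1-\rho$ lying below $G^\eta$. This gives the total variation claims.

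For small $\eta$, the strict inequalities in (8) imply
$$H^\eta((-\infty,m))=(1+2\eta)\big(\tfrac12-G([m,y])\big)<\tfrac12,$$
$$H^\eta((m,\infty))=(1+2\eta)G((m,y])+\tfrac12-\rho<\tfrac12,$$
$$H^\eta((-\infty,m-r))=(1+2\eta)\big(\tfrac12-G([m-r,y])\big)<\tfrac12-\rho.$$
The first two lines make $m$ the unique median. The third gives $Q_L(1/2-\rho)\ge m-r$.

Finally, $H^\eta((-\infty,y])=1/2+\rho$, and the cdf increases strictly just after $y$. Hence $Q_R(1/2+\rho)=y\le m+r$. ∎

### A.5 Proof of Theorem 2

Set $\rho=\epsilon_0$ if $\epsilon_0>0$, and otherwise take a small $\rho\in(0,\epsilon]$. Compute $w_\pm$ with $\rho$ in place of $\epsilon_0$. By continuity, some $(a,b,s,t)\in T$ satisfies
$$2g-\tfrac{\lambda-2}{2}(w_-+w_+)>\alpha. \tag{9}$$
In particular, $g>0$. Multiplying the point by a number slightly below one, we may also assume $a+b<\epsilon$.

Put $y=q(s)$ and $z=q(t)$. Obtain $G$ from $F$ as follows.

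1. Delete the mass of $(y,z)$, which is $t-s$.
2. Remove mass $s+a$ proportionally from $(-\infty,y-w_-)$, and mass $b-t$ proportionally from $(z+w_+,\infty)$.
3. Add $a\mathbf 1_y+b\mathbf 1_z$.

Step 2 is possible: the two tails retain masses $1/2-\max\{a,\rho\}$ and $1/2-\max\{b,\rho\}$, which are positive. The result is a probability law with
$$\mathrm{TV}(F,G)=a+b<\epsilon,\qquad G((-\infty,y])=G([z,\infty))=\tfrac12.$$

For any $\gamma>0$, the pair $(y-w_-/2,\ w_-/2+\gamma)$ is a left decoy at $y$. We check (8) in two cases.

- If $a<\rho$, then $G([y-w_-,y])=\rho$. Moreover, $G$ has positive density on this interval and just to its left. All three strict inequalities follow.
- If $a\ge\rho$, then $w_-=0$ and $m=y$. The interval $(m,y]$ is empty, $G(\{y\})=a>0$, and $G([y-\gamma,y])>a\ge\rho$.

Symmetrically, $(z+w_+/2,\ w_+/2+\gamma)$ is a right decoy at $z$. Label the two decoys $(m_1,r_1)$ and $(m_2,r_2)$ so that $r_1\le r_2$. Then
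$$2|m_1-m_2|-\lambda(r_1+r_2)=2g-\tfrac{\lambda-2}{2}(w_-+w_+)-2\lambda\gamma.$$
By (9), we can fix $\gamma$ so that (6) holds.

Lemma 4 supplies laws $G_\iota^\eta$ and $H_\iota^\eta$ for the two decoys. Part 1 of Lemma 3 gives
$$\mathbb P_G(N\le n)\le2\delta+2nM\eta.$$
The maps $\varphi_i^d$ do not depend on $\eta$. Let $\eta\to0$ and then $n\to\infty$ to obtain $\mathbb P_G(N<\infty)\le2\delta$.

Since $\mathrm{TV}(F,G)\le\epsilon$, the law $\mathbb P_G$ is generated by a malicious environment of rate $\epsilon$ built from $F$. ∎

### A.6 Proof of Theorem 3

Put $\rho=\epsilon$, $D=q(\epsilon)$ and $\xi=\alpha-\alpha^*$. For $0<b<\epsilon$, apply the construction of Appendix A.5 to $(0,b,0,b)$. Its right decoy $(m_1,r_1)$ tends to $(D,0)$ as $b\to\epsilon$ and $\gamma\to0$.

Let $G_1$ and $H_1$ be the laws given by Lemma 4 for this decoy, with small $\eta\le\epsilon-b$. Then $\mathrm{TV}(F,G_1)\le\epsilon$, and $G_1=(1-2\eta)F$ on $(-\infty,0]$.

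Let $G'$ be the equal mixture of $G_1$ conditioned on $(-\infty,-\xi]$ and $G_1$ conditioned on $(-\xi,\infty)$. Define $w>0$ by
$$\Phi(-\xi-w)=(1-2\epsilon)\Phi(-\xi).$$
Then $G'([-\xi-w,-\xi])=\epsilon$. So $(m_2,r_2)=(-\xi-w/2,\ w/2+\gamma)$ is a left decoy for $G'$ at $-\xi$.

Since $\Phi$ is log-concave,
$$\frac{\Phi(-\xi-D)}{\Phi(-\xi)}\le\frac{\Phi(-D)}{\Phi(0)}=1-2\epsilon,$$
and hence $w\le D$. As $b\to\epsilon$ and $\gamma\to0$,
$$2(m_1-m_2)-\lambda(r_1+r_2)\ \longrightarrow\ 2D+2\xi-\tfrac{\lambda-2}{2}w\ \ge\ \alpha^*+2\xi\ >\ \alpha.$$
Fix $b$ and $\gamma$ so that (6) holds and $r_1\le r_2$.

Apply Lemma 4 to $G'$ with a small parameter $\eta'$, obtaining $G_2$ and $H_2$. The laws $G_1$ and $G_2$ have the same conditional distributions on each side of $-\xi$. Therefore
$$\mathrm{KL}(G_1\|G_2)=\mathrm{kl}\big((1-2\eta)\Phi(-\xi),\ \tfrac12+\eta'\big).$$
At $\eta=\eta'=0$, the right side is at most $4(1/2-\Phi(-\xi))^2\le2\xi^2/\pi$. It is thus below $\xi^2$ for small $\eta$ and $\eta'$.

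The law $\mathbb P_{G_1}$ is generated by an environment of rate $\epsilon$ built from $F$. Part 2 of Lemma 3 gives the bound. ∎

### A.7 Proof of Theorem 4

*Lower bound.* Use the construction of Appendix A.5, whose gap has length $g\le2D_\epsilon(F)$. If $\lambda=2$, condition (9) reads $2g>\alpha$, so we may first scale $(a,b,s,t)$ down to arrange $\alpha/2<g\le\alpha$.

Apply Lemma 4 to both decoys with this $g$ and with $\eta=g/\bar L$. We check that $H_1^\eta,H_2^\eta\in\mathcal L(\bar L,\bar t)$ for large $\bar L$.

- On $(y,z)$, both laws have density $1/\bar L$.
- Off $(y,z)$, both dominate $cF$, where $c>0$ does not depend on small $\eta$.
- Outside $[q(-\epsilon),q(\epsilon)]$, both are at most $2F$.

By the third fact, their quantiles of orders $1/2\pm\bar t$ lie in a compact interval that does not depend on $\eta$ and on which the density of $F$ has a positive minimum $f_{\min}$. The first two facts then give the claim once $\bar L\ge1/(cf_{\min})$.

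For large $\bar L$, we also have $\mathrm{TV}(F,G_1^\eta)\le a+b+\eta\le\epsilon$. So $\mathbb P_{G_1^\eta}$ is generated by an environment of rate $\epsilon$ built from $F$. For $\eta\le1/18$,
$$\mathrm{KL}(G_1^\eta\|G_2^\eta)=2\eta\log\frac{1+2\eta}{1-2\eta}\le9\eta^2.$$
Part 2 of Lemma 3 gives the lower bound.

*Upper bound.* Let $\eta=\min\{(\bar t-\epsilon)/2,\ \alpha/(8\bar L)\}$, and pull each arm $\lceil\log(2MK/\delta)/(2\eta^2)\rceil$ times. Let $\rho\le\epsilon$ be the actual rate.

In each cell, an observation is uncontaminated and at most $Q_R(1/2+\rho+2\eta)$ with probability at least $1/2+2\eta$. By Definition 2, this quantile is at most $m_i^d+D+2\bar L\eta$. The symmetric statement holds on the left.

By Hoeffding's inequality, with probability at least $1-\delta$, every sample median $\hat m_i^d$ is within $D+\alpha/4$ of $m_i^d$. The intervals $[\hat m_i^d-\alpha/4,\hat m_i^d+\alpha/4]$ then satisfy part 1 of Lemma 2 with $\lambda=2$. By (5), these boxes have no conflict. The argument of Appendix A.3 shows that the unbeaten arms form a $(2,\alpha)$-accurate set. ∎

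### A.8 Proof of Theorem 5

*Part 1.* Center $F$ at zero, put $\rho=\epsilon$, and take $0<\gamma<D_0$. Obtain $G$ by moving the mass of $(0,D_0)$, which is $\epsilon$, to the point $2D_0-\gamma$.

The pair $(-D_0+\gamma,\ D_0)$ is a left decoy at $0$, because
$$0<F([-D_0+\gamma,0])<\epsilon<F([-2D_0+\gamma,0]).$$

The pair $(2D_0-\gamma,\ D_0)$ is a right decoy at $D_0$. Indeed, monotonicity of the density gives
$$0<G([D_0,2D_0-\gamma))\le F([0,D_0-\gamma))<\epsilon,$$
and including the atom raises the mass above $\epsilon$.

Condition (6) becomes $6D_0-4\gamma>2\lambda D_0+\alpha$, which holds for small $\gamma$. Here $r_1=r_2=D_0$, so the proof of Lemma 3 applies unchanged when the tolerances are stated with $D_0$. Conclude as in Appendix A.5.

*Part 2.* Run EF-PSI with $\epsilon_0=0$, replacing $\kappa|J|$ in (3) by $(\lambda/2-1)D_0$. The interval $J^*$ of Appendix A.2 has radius at most $D_0$. Hence part 1 of Lemma 2 holds with $D_0$ in place of $D$, and the algorithm is sound.

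In an environment built from $F$, Appendices A.1 and A.2 give $x'-y\le g+6L\eta_k\le D_0+6L\eta_k$ whenever $\epsilon+6\eta_k\le\bar t$. Therefore
$$u-\ell\le(3-\lambda)_+D_0+6L\eta_k.$$
This is part 2 of Lemma 2 with $\omega=2(3-\lambda)_+D_0$, and Appendix A.3 gives the sample complexity bound. ∎
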